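# Cumulant Estimation for Streaming Data: Count-min Nearly Matches Every Uniform Sketch on Symmetric Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Rafiei showed that a better estimation algorithm lets the Count-min sketch match the variance of Fast-AGMS (Count-sketch) on two queries, and argued that Count-min is the more powerful summary. We determine how far this claim extends. Call a linear sketch over a domain of size $n$ *$m$-uniform* if all its leverage scores are at most $m/n$. Count-min, Fast-AGMS and AMS sketches are uniform with $m$ close to their number of counters. Sketches that subsample the domain generally are not.

We prove that one Count-min sketch of width $O(m\eta^{-6}\log^6 n)$ and depth $O(\log n)$ can answer every symmetric query that any $m$-uniform sketch can answer, up to a relative change of $\eta$ in each frequency. We assume fully random hashing, real-valued frequencies and at most $n/4$ distinct elements. The estimation algorithm does not depend on the query and uses only the frequent elements and the cumulants of one row. Fast-AGMS does not have this property. Given the stream size, it achieves the same guarantee with $m^2\,\mathrm{poly}(\eta^{-1}\log n)$ counters, and the exponent 2 cannot be lowered.

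## 1 Introduction

A sketch is usually deployed before all the queries on it are known. Once the stream has passed, only the estimation algorithm can be changed. It is therefore important to know what a sketch contains, beyond the query it was designed for.

Count-min [7] was designed to return upper bounds on frequencies. Deng and Rafiei [8] noticed that the counters an element does not touch describe the noise in the counters it does touch. Their count-mean-min (CMM) estimators subtract this noise. For multiplicity queries and self-join sizes, each row then has essentially the variance of a row of Fast-AGMS [5, 6]. They concluded that Count-min is the more powerful sketch, and left other queries to future work.

This leaves two questions. Is there a query on which Fast-AGMS needs far more space than Count-min, whatever estimator it uses? And could some third sketch do much better than both?

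We study these questions for *symmetric queries*, whose answers depend on the multiset of frequencies and not on the names of the elements. Examples are the self-join size, the other frequency moments, the entropy and the sum of the $k$ largest frequencies. We compare Count-min with all *uniform* linear sketches. Informally, these give no element much more than its share of the counters.

### 1.1 Our Contributions

Throughout, hash functions are fully random, frequencies are real numbers, and a stream uses at most a quarter of the domain.

First, we show that Count-min simulates all uniform sketches at once (Theorem 1). From a Count-min sketch with $m\,\mathrm{poly}(\eta^{-1}\log n)$ counters we compute a surrogate frequency vector. After a random renaming of the elements and a relative perturbation of at most about $\eta$, no $m$-uniform sketch can distinguish the surrogate from the real stream. Hence Count-min answers every symmetric query that such a sketch answers, up to that perturbation (Theorem 2). Count-min is itself uniform. So for queries that are insensitive to small relative changes, it is optimal in this class up to polylogarithmic factors.

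Second, we show that Fast-AGMS, together with the stream size, can do the same with $m^2\,\mathrm{poly}(\eta^{-1}\log n)$ counters (Theorem 3).

Third, we prove that the quadratic loss is necessary (Theorem 4). Consider non-negative streams with $s$ distinct elements from a domain of size at least $s^2$. Count-min approximates their third moment with $O(\sqrt s)$ counters. Fast-AGMS needs $s^{1-o(1)}$ counters, for every depth and every estimator.

The results are theoretical. The logarithmic factors are large, and we report no experiments.

### 1.2 Paper Outline

Section 2 defines the sketches and collects some tools. Section 3 presents and analyzes the estimation algorithm for Count-min. Section 4 determines the gap between Count-min and Fast-AGMS. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

A stream over the domain $[n]$, $n\ge4$, defines a frequency vector $f\in\mathbb R^n$. Let $\mathcal V$ be the set of vectors with at most $n/4$ non-zero entries. Section 3 applies equally if $\mathcal V$ is restricted to non-negative vectors.

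For a vector or list $u$, write $F_j(u)=\sum_i u_i^j$. The stream size is $N=F_1(f)$. The vector $f_{-k}$ is $f$ without its $k$ entries of largest absolute value. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. The total variation distance $\mathrm{TV}$ between two distributions is half the norm of their difference.

### 2.1 Count-min Sketches

A Count-min sketch has $d$ independent rows of $w$ counters. Each row hashes every element to a uniformly random counter. Counter $C_b$ holds the sum of the frequencies hashed to $b$.

### 2.2 Fast-AGMS Sketches

A Fast-AGMS row is built in the same way, except that each element is also multiplied by an independent random sign. The differences $C_{2b}-C_{2b+1}$ of a Count-min row of width $w$ form a Fast-AGMS row of width $w/2$; see [12].

**Fact 1 ([5]).** *Suppose a Fast-AGMS sketch has width $w\ge8k$ and a sufficiently large depth $O(\log n)$. With probability $1-n^{-5}$, its median estimates satisfy $|\hat f_x-f_x|\le8\|f_{-k}\|_2/\sqrt w$ for all $x$.*

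**Fact 2 ([6]).** *The inner product of the Fast-AGMS rows of vectors $a$ and $b$, built with the same hash functions, has mean $\langle a,b\rangle$ and variance at most $2\|a\|_2^2\|b\|_2^2/w$.*

### 2.3 Uniform Sketches and Symmetric Queries

A linear sketch stores $Af$ for a random matrix $A$. Its estimator may be any randomized function of $A$ and $Af$. Let $\Pi$ be the orthogonal projection onto the row space of $A$. The numbers $\Pi_{xx}$ are the *leverage scores*, and they sum to the rank of $A$. We call $A$ **$m$-uniform** if $\Pi_{xx}\le m/n$ for all $x$.

**Fact 3 (matrix Chernoff bound [17, 18]).** *Let $X_1,\dots,X_k$ be positive semidefinite $r\times r$ matrices of norm at most $B$. Suppose they are independent, or are sampled uniformly without replacement from a finite family. If $\mathbb E\sum X_i\succeq\mu I$, then $\sum X_i\succeq(\mu/2)I$ except with probability $re^{-\mu/(8B)}$.*

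**Lemma 1.** *If $n\ge8k\ln(100k)$, then a Count-min, Fast-AGMS or AMS [1] sketch with $k$ counters is $2k$-uniform with probability $0.99$.*

*Proof.* The columns of $A$ are independent copies of a random vector $a$. Let $\Sigma=\mathbb E\,aa^T$. Coordinate permutations and sign changes that preserve the law of $a$ act transitively on its support. Hence $a^T\Sigma^+a$ is constant, and equals its mean, $\operatorname{rank}\Sigma\le k$. Applying Fact 3 to the vectors $(\Sigma^+)^{1/2}a$ gives $AA^T\succeq(n/2)\Sigma$ with probability $0.99$. Each leverage score $a^T(AA^T)^+a$ is then at most $2k/n$. □

For smaller $n$, note that every matrix is $n$-uniform. The definition does not require independent or sparse columns. For instance, any $k$ rows of a Hadamard matrix are $k$-uniform.

A *symmetric query* assigns to each $f\in\mathcal V$ a set of acceptable answers that depends only on the multiset of frequencies. We call $f'$ *$\eta$-close* to $f$ if $|f'_x-f_x|\le\eta|f_x|$ for all $x$. An answer is *$\eta$-acceptable* for $f$ if it is acceptable for some vector $\eta$-close to $f$.

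We allow real frequencies and this tolerance to exclude sketches that exploit infinite precision. A single row of rationally independent numbers near 1 is uniform, yet it determines every integer vector.

### 2.4 Gaussian Smoothing

The following is the standard second moment bound for Gaussian mixtures.

**Lemma 2.** *Let $\rho$ be a finite signed measure on $\mathbb R^r$ with bounded support and total mass zero. Let $P$ be a Gaussian distribution with covariance $\succeq\tau^2I$, or a mixture of such distributions. Then*
$$\|P*\rho\|_1^2\le\sum_{j\ge1}\frac{\|\int b^{\otimes j}\,d\rho(b)\|_2^2}{j!\,\tau^{2j}}.$$

*Proof.* Let $\phi$ be the density of $\mathcal N(0,\tau^2I)$. Then $P$ is the convolution of $\phi$ with a probability measure, so $\|P*\rho\|_1\le\|\phi*\rho\|_1$. By Cauchy–Schwarz,
$$\|\phi*\rho\|_1^2\le\int\frac{(\phi*\rho)^2}{\phi}=\iint e^{\langle b,b'\rangle/\tau^2}\,d\rho(b)\,d\rho(b').$$
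Expand the exponential. The constant term vanishes because $\rho$ has total mass zero. □

## 3 Simulating Uniform Sketches using Count-min Sketches

### 3.1 Basic Idea

CMM estimates the noise from the mean of a row, and the self-join size from its variance. These are the first two cumulants of the counters. If we discard the counters touched by frequent elements, then $w$ times the $j$-th cumulant of the rest estimates the $j$-th moment of the remaining frequencies, for every $j$.

The main point is the converse: a uniform sketch sees nothing more than the frequent elements and these moments. To prove it, we take two streams that agree on this information and gradually exchange their infrequent elements. A sketch could notice the fluctuating stream size during the exchange. We remove this effect by subtracting the average column of its matrix, which is the CMM correction applied to the competing sketch.

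### 3.2 Our Estimation Algorithm

Fix $m\ge1$ and $0<\eta\le1$. Let $L=\ln n$ and $\zeta=\eta/(10\sqrt L)$, and set
$$K=\Big\lceil\frac{C_1mL^2}{\zeta^4}\Big\rceil,\qquad w=2\Big\lceil\frac{C_2KL}{\zeta^2}\Big\rceil,\qquad J=\lceil3\log_2n\rceil,\qquad\lambda=c\,\zeta\sqrt{K/L}.$$
Here $c$ is a small absolute constant, and $C_1,C_2$ are large constants chosen after $c$. Constants hidden by $O(\cdot)$ in the proofs do not depend on them. We have $w=O(m\eta^{-6}\log^6n)$, and $J+4\le10L\le\min(\lambda,K/2)$.

For $t>0$ define
$$M_t(f)=\sum_x\min(1,f_x^2/t^2),$$
and let $M_0(f)$ be the number of non-zero entries. This quantity is non-increasing and continuous in $t$. The four steps below use disjoint sets of rows.

**Step 1: the threshold.** Turn one row into a Fast-AGMS row $D$ of width $w/2$. Let $\theta=\inf\{t>0:M_t(D)\le2K\}$.

**Step 2: the frequent elements.** Turn $O(\log n)$ rows into a Fast-AGMS sketch and compute its estimates $\hat f_x$. If $\theta=0$, return $g=\hat f$. Otherwise let $H=\{x:|\hat f_x|>\theta\}$.

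**Step 3: the cumulants.** In one more row, let $R$ be the set of counters that no element of $H$ touches. Let
$$G(z)=\frac1{|R|}\sum_{b\in R}e^{zC_b},\qquad\hat F_j=w\,(\log G)^{(j)}(0).$$
Thus $\hat F_j$ is $w$ times the $j$-th empirical cumulant of these counters.

**Step 4: the surrogate.** Let $y$ range over the non-zero multiples of $\theta/n$ in $[-2\theta,2\theta]$. Use only the positive ones if $\mathcal V$ is non-negative. Find a vertex of the polytope
$$n_y\ge0,\qquad\sum_yn_y\le\frac n4-|H|,\qquad\sum_yn_yy^2\le50K\theta^2,$$
$$|H|+\sum_yn_y\min(1,y^2/\theta^2)\ge K-1,$$
$$\Big|\sum_yn_yy^j-\hat F_j\Big|\le2\lambda\,j!\,(4\theta)^j\qquad(1\le j\le J).$$
Let $v$ be the list with $\lfloor n_y\rfloor$ copies of each $y$. Return the vector $g$ that equals $\hat f$ on $H$ and has the entries of $v$ at arbitrary other positions. If a step cannot be carried out, return zero.

### 3.3 Analyses of Our Algorithm

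Fix $f\in\mathcal V$. Lemmas 3 to 6 describe the output of the algorithm. Lemma 7 shows that a uniform sketch cannot distinguish this output from the input.

**Lemma 3.** *With probability at least $1-72/K$, we have $M_\theta(f)\le32K$, and either $\theta=0$ or $M_\theta(f)\ge K$.*

*Proof.* Fix $t>0$ with $M:=M_t(f)\le32K$, and rescale so that $t=1$. Write $w'=w/2$. We claim that
$$M/8\le\mathbb E\,M_1(D)\le M,\qquad\operatorname{Var}M_1(D)\le8M.\tag{1}$$

The term $\min(1,D_b^2)$ is at most the number of elements with $|f_x|>1$ in counter $b$, plus the square of the signed sum of the other elements there. This has mean $M/w'$, which gives the upper bound.

For $0\le z\le2$ we have $1-\cos zy\le2\min(1,y^2)$. Since $2M\le w'$,
$$\mathbb E(1-\cos zD_b)=1-\prod_x\Big(1-\frac{1-\cos zf_x}{w'}\Big)\ge\frac1{2w'}\sum_x(1-\cos zf_x).$$
The average of $1-\cos zy$ over $z\in[0,2]$ is $1-\frac{\sin2y}{2y}\ge\frac12\min(1,y^2)$. Hence $\mathbb E\min(1,D_b^2)\ge M/(8w')$, which gives the lower bound.

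Rehashing $x$ changes $M_1(D)$ by at most $4\min(1,|f_x|)$. The Efron–Stein inequality gives the variance bound.

If $M_0(f)\le K$, then $\theta=0$. Otherwise apply (1) and Chebyshev's inequality at a point $t$ with $M_t(f)=K$. Except with probability $8/K$ we get $\theta\le t$, so $M_\theta(f)\ge K$. If $M_0(f)>32K$, do the same at a point $t$ with $M_t(f)=32K$. Except with probability $64/K$ we get $M_t(D)>2K$. Then $\theta\ge t$ and $M_\theta(f)\le32K$. □

When $\theta>0$, let $\tilde f$ equal $\hat f$ on $H$ and $f$ elsewhere. Let $u$ list the non-zero frequencies outside $H$.

**Lemma 4.** *Suppose the conclusions of Lemma 3 and of Fact 1, with $k=32K$, hold. If $\theta=0$, then $g=f$. Otherwise $\tilde f$ is $(\eta/4)$-close to $f$, and*
$$|H|\le50K,\qquad\|u\|_\infty\le2\theta,\qquad F_2(u)\le50K\theta^2,\qquad M_\theta(\tilde f)\ge K.$$

*Proof.* Since $M_\theta(f)\le32K$, we have $\|f_{-32K}\|_2^2\le32K\theta^2$. So every estimate has error at most $\eta\theta/5$, which settles the case $\theta=0$.

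If $\theta>0$, then $|f_x|\ge0.8\,\theta$ on $H$ and $|f_x|\le1.2\,\theta$ outside $H$. This gives the closeness, and also $|H|\le32K/0.64$ and $F_2(u)\le1.44\cdot32K\theta^2$. Finally, $M_\theta(\tilde f)\ge M_\theta(f)$, because each element of $H$ contributes 1 to $M_\theta(\tilde f)$. □

**Lemma 5.** *Condition on Steps 1 and 2, with $\theta>0$ and the conclusions of Lemma 4. With probability $0.995$,*
$$|\hat F_j-F_j(u)|\le\lambda\,j!\,(4\theta)^j\qquad\text{for all }j\ge1.$$

*Proof.* Rescale so that $\theta=1$. Condition also on the hash values of $H$ in the row of Step 3. This fixes $R$, and $|R|\ge w-50K\ge w/2$.

For complex $z$ with $|z|\le1/2$ and $x\notin H$, put $\alpha_x=e^{zf_x}-1$. Then $|\alpha_x|\le|f_x|\le2$, so $\sum_x|\alpha_x|^2\le50K$. For $b\in R$,
$$\mathbb E\,e^{zC_b}=\Gamma(z):=\prod_{x\notin H}(1+\alpha_x/w)\ne0.$$
Let $U_b=e^{zC_b}/\Gamma(z)$, $q_x=|\alpha_x|^2/|w+\alpha_x|^2$ and $q=\sum_xq_x$. Then $q\le100K/w^2\le1/w$. Elements are hashed independently, so for distinct $b,b'\in R$,
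$$\mathbb E|U_b|^2=\prod_x\big(1+(w-1)q_x\big)\le1+(w-1)q+w^2q^2,$$
$$\mathbb E\,U_b\overline{U_{b'}}=\prod_x(1-q_x)\le1-q+q^2.$$
The function $Q=G/\Gamma-1$ therefore satisfies
$$\mathbb E|Q(z)|^2\le\frac{(w-|R|)q+2w^2q^2}{|R|}=O(K^2/w^3).$$

By Markov's inequality, with probability $0.995$ the average of $|Q|^2$ over the circle $|z|=1/2$ is $O(K^2/w^3)$. As $Q$ is analytic, Parseval's identity and Cauchy–Schwarz give $|Q(z)|=O(K/w^{3/2})\le1/2$ for $|z|\le1/4$. On this smaller disc,
$$w\log G(z)-\sum_x\alpha_x=w\log(1+Q)+\sum_x\Big(w\log\big(1+\tfrac{\alpha_x}w\big)-\alpha_x\Big)=O(K/\sqrt w).$$
This is at most $\lambda$ when $C_2$ is large. The $j$-th Taylor coefficient of the left side is $(\hat F_j-F_j(u))/j!$, so Cauchy's estimate finishes the proof. □

**Lemma 6.** *Suppose $\theta>0$, the conclusions of Lemma 4 hold, and the bounds of Lemma 5 hold for $j\le J$. Then Step 4 returns a vector $g\in\mathcal V$ with $F_2(v)\le50K\theta^2$, $M_\theta(g)\ge K/2$, and*
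$$|F_j(v)-F_j(u)|\le4\lambda\,j!\,(4\theta)^j\qquad(1\le j\le J).\tag{2}$$

*Proof.* Round each entry of $u$ toward zero to a multiple of $\theta/n$. This changes $F_j$ by at most $j(2\theta)^j$ and $M_\theta$ by at most 1, and does not increase $F_2$. The resulting counts lie in the polytope, which is therefore non-empty.

Apart from non-negativity, the constraints involve $J+3$ linear forms. So a vertex has at most $J+3$ non-zero coordinates. Rounding them down changes $F_j$ by at most $(J+3)(2\theta)^j$ and $M_\theta$ by at most $J+3$. The claims follow from $J+4\le\min(\lambda,K/2)$. □

**Blurring.** For a vector $f$, let $f^\sharp$ be the random vector obtained by permuting the domain uniformly at random and multiplying each entry by an independent $\mathcal N(1,\zeta^2)$ factor. Except with probability $2n^{-11}$, all the factors lie in $[1-\eta/2,\,1+\eta/2]$.

**Lemma 7.** *Let $h,u,v$ be lists of non-zero reals. Let $f,g\in\mathcal V$ have non-zero entries $(h,u)$ and $(h,v)$ respectively. Let $\theta>0$ and $K\ge C_1mL^2/\zeta^4$, and suppose that*
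$$\|u\|_\infty,\|v\|_\infty\le2\theta,\qquad F_2(u),F_2(v)\le50K\theta^2,\qquad M_\theta(f),M_\theta(g)\ge K/2.$$
*Put*
$$\Delta_j=F_j(v)-F_j(u),\qquad\sigma^2=\frac{\zeta^2K\theta^2}{32mL},\qquad S=\frac1m\sum_{j\ge1}\frac{9^j\Delta_j^2}{j!\,\sigma^{2j}}.$$
*Then $\mathrm{TV}(Af^\sharp,Ag^\sharp)\le4\sqrt S+0.005$ for every $m$-uniform matrix $A$.*

*Proof.* The hypotheses give $n\ge K\ge\max(m,C_1)$. Replacing the rows of $A$ by an orthonormal basis of their span does not change the distance. The columns $a_x\in\mathbb R^r$ then satisfy
$$\sum_xa_xa_x^T=I,\qquad\|a_x\|_2^2\le\ell:=m/n,\qquad r\le m.$$
The average column $\bar a$ satisfies $\|\bar a\|_2^2\le\ell$ and $\bar a\bar a^T\preceq I/n$. Put $\tau^2=\ell\sigma^2$.

*Interpolation.* Regard each entry of $h$, $u$ and $v$ as an item $i$ with value $y_i$. Fix $t\in[0,1]$. Items of $h$ are always present. Independently, each item of $u$ is present with probability $1-t$, and each item of $v$ with probability $t$. Give the present items distinct uniformly random positions $\pi(i)\in[n]$. Let $P_t$ be the law of
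$$\sum_{i\text{ present}}y_i\xi_ia_{\pi(i)}\;-\;\bar a\sum_{i\text{ present},\ i\notin h}y_i,$$
where the $\xi_i$ are independent $\mathcal N(1,\zeta^2)$ variables. Then $P_0$ is the law of $Af^\sharp-F_1(u)\bar a$, and $P_1$ is the law of $Ag^\sharp-F_1(v)\bar a$.

Let $X$ record the present items and their positions. Given $X$, the vector above has a Gaussian law $P_X$, with covariance $\zeta^2\sum_iy_i^2a_{\pi(i)}a_{\pi(i)}^T$. Call $X$ *good* if this covariance is $\succeq\tau^2I$.

*$X$ is good except with probability $n^{-8}$.* By symmetry assume $t\le1/2$. Sort the items of $f$ so that $|y_1|\ge|y_2|\ge\cdots$. Since $M_\theta(f)\ge K/2$, we have $\sum_{i>K/4}y_i^2\ge K\theta^2/4$. Since $\sum_{2\le i\le n}1/i\le L$, some $k>K/4$ satisfies $ky_k^2\ge K\theta^2/(4L)$.

Except with probability $e^{-k/16}$, at least $k/4$ of the first $k$ items are present. Their positions are a uniform sample without replacement. By Fact 3, the sum of $a_{\pi(i)}a_{\pi(i)}^T$ over them is $\succeq\frac k{8n}I$, except with probability $ne^{-k/(32m)}$. The covariance is then at least $\frac{\zeta^2ky_k^2}{8n}I\succeq\tau^2I$. The two failure probabilities sum to less than $n^{-8}$.

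*The derivative.* Let $0<t<1$. The law $P_t$ is multilinear in the presence probabilities. Its derivative in the probability of item $i$ is the law given that $i$ is present, minus the law given that $i$ is absent.

Let $Z$ be the set of empty positions; $|Z|\ge n/2$. Inserting an absent item $i$ adds $y_ib$ to the vector, where $b=\xi a_x-\bar a$, with $x$ uniform in $Z$ and $\xi$ a fresh factor. The law of $b$ depends on $X$ but not on $i$. Therefore
$$\frac{dP_t}{dt}=\mathbb E_X[P_X*\rho_X],\qquad\rho_X=\sum_{i\text{ absent}}\epsilon_i\big(\mathrm{Law}(y_ib)-\delta_0\big),$$
where $\epsilon_i=1/(1-t)$ for items of $v$ and $\epsilon_i=-1/t$ for items of $u$.

We have $(\mathbb E\|\rho_X\|_1^2)^{1/2}\le n/\sqrt{t(1-t)}$. By Cauchy–Schwarz, the $X$ that are not good contribute at most $n^{-3}/\sqrt{t(1-t)}$ to $\|dP_t/dt\|_1$.

In the definition of $b$, we now replace $\xi$ by 1 whenever $|\xi-1|>1$. This changes $\mathbb E\|P_X*\rho_X\|_1$ by at most $n^{-3}$. Afterwards $0\le\xi\le2$, and still $\mathbb E\xi=1$. For good $X$, Lemma 2 gives
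$$\|P_X*\rho_X\|_1^2\le\Psi_X:=\sum_{j\ge1}\frac{W_j^2\beta_j}{j!\,\tau^{2j}},\qquad W_j=\sum_{i\text{ absent}}\epsilon_iy_i^j,\qquad\beta_j=\big\|\mathbb E[b^{\otimes j}\mid X]\big\|_2^2.$$

*Bounds on $W_j$.* The variable $W_j$ has mean $\Delta_j$. Its variance is at most $(F_{2j}(u)+F_{2j}(v))/(t(1-t))$. Thus
$$t(1-t)\,\mathbb EW_j^2\le\Delta_j^2+25K(2\theta)^{2j}.$$

*Bounds on $\beta_j$.* We have $\|b\|_2^2\le9\ell$ and
$$\mathbb E[bb^T\mid X]\preceq\frac8{|Z|}\sum_{x\in Z}a_xa_x^T+2\bar a\bar a^T\preceq\frac{18}nI.$$
Let $b'$ be an independent copy of $b$ given $X$. For $j\ge2$,
$$\beta_j=\mathbb E[\langle b,b'\rangle^j\mid X]\le(9\ell)^{j-2}\,\big\|\mathbb E[bb^T\mid X]\big\|_F^2\le(9\ell)^{j-2}\,\frac{324m}{n^2}=\frac{4(9\ell)^j}m.$$

For $j=1$ we use the centering. Here $\beta_1=\big\||Z|^{-1}\sum_{x\in Z}a_x-\bar a\big\|_2^2$. Given the set of present items, $W_1$ is fixed and $Z$ is a uniformly random set of fixed size at least $n/2$. So the conditional mean of $\beta_1$ is at most $2\ell/n$.

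*Summing.* Put $\kappa=\theta^2/\sigma^2=32mL/(\zeta^2K)$, so that $\kappa\le32/(C_1L)$. Using $m\le K\le n$, the bounds above give
$$t(1-t)\,\mathbb E\Psi_X\le4S+200\kappa+\frac{100K}m\sum_{j\ge2}\frac{(36\kappa)^j}{j!}=4S+O(1/C_1).$$
The last step uses $K\kappa^2/m=1024\,mL^2/(\zeta^4K)=O(1/C_1)$. Since $\int_0^1dt/\sqrt{t(1-t)}=\pi$, we obtain
$$\mathrm{TV}(P_0,P_1)\le\pi\sqrt S+O(C_1^{-1/2}).$$

It remains to undo the centering, which differs by $\Delta_1\bar a$ at the two ends. For good $X$, this shift moves $P_X$ by at most
$$\frac{|\Delta_1|\,\|\bar a\|_2}\tau\le\frac{|\Delta_1|}{\sigma\sqrt m}\le\frac{\sqrt S}3$$
in total variation. Taking $C_1$ large proves the lemma. □

**Theorem 1.** *Let $m\ge1$, $0<\eta\le1$ and $f\in\mathcal V$. The algorithm uses a Count-min sketch of $f$ with width $O(m\eta^{-6}\log^6n)$ and depth $O(\log n)$. With probability $0.99$, its output $g$ lies in $\mathcal V$, and there is a vector $\tilde f$ that is $(\eta/4)$-close to $f$ such that*
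$$\mathrm{TV}(A\tilde f^\sharp,Ag^\sharp)\le0.01\qquad\text{for every }m\text{-uniform matrix }A.$$

*Proof.* The conclusions of Lemmas 3 to 6 hold with probability at least $1-72/K-n^{-5}-0.005\ge0.99$. If $\theta=0$, take $\tilde f=f=g$.

Otherwise Lemma 7 applies to $\tilde f$ and $g$, with $h$ the list of estimates on $H$. It suffices to show $S\le10^{-6}$. With $\kappa$ as in that proof, $144J\kappa\le1/2$ for large $C_1$. By (2) and $j!\le J^{j-1}$, the terms with $j\le J$ contribute at most
$$\frac{16\lambda^2}m\sum_{j=1}^Jj!\,(144\kappa)^j=O(\lambda^2\kappa/m)=O(c^2).\tag{3}$$
For every $j\ge2$ we also have
$$|\Delta_j|\le(2\theta)^{j-2}\big(F_2(u)+F_2(v)\big)\le25K(2\theta)^j.\tag{4}$$
So the terms with $j>J$ contribute at most $625K^2\sum_{j>J}(36\kappa)^j\le625n^22^{-J}\le625/n$. As $n\ge C_1$, a small $c$ and a large $C_1$ give $S\le10^{-6}$. □

The vector $g$ depends on neither the query nor the competing sketch.

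**Theorem 2.** *Suppose a linear sketch is $m$-uniform with probability $0.99$, and answers a symmetric query acceptably with probability $2/3$ on every vector in $\mathcal V$.*

1. *For every $f\in\mathcal V$, the Count-min sketch of Theorem 1 yields an $\eta$-acceptable answer with probability at least $0.6$.*
2. *Suppose the query is to approximate a non-negative symmetric function $\Phi$ within a factor $\alpha$, and $\Phi$ changes by a factor of at most $\beta$ on passing to an $\eta$-close vector. Then, with probability $0.99$, $\Phi(g)$ is within a factor $(\alpha\beta)^2$ of $\Phi(f)$.*

*Proof.* Compute $g$, draw $A$ and $g^\sharp$, and run the competing estimator on $(A,Ag^\sharp)$. Suppose the event of Theorem 1 holds. The output is then within total variation distance $0.02$ of the output on $(A,A\tilde f^\sharp)$.

Except with probability $0.01$, $\tilde f^\sharp$ is a permutation of a vector $\eta$-close to $f$. So the latter output is $\eta$-acceptable with probability at least $2/3-0.01$. Part 1 follows, since $2/3-0.04>0.6$.

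For part 2, the output on $(A,Ag^\sharp)$ is within a factor $\alpha\beta$ of $\Phi(f)$ with probability above $0.6$. Since $g\in\mathcal V$, it is also within a factor $\alpha\beta$ of $\Phi(g)$ with probability above $0.6$. These two events must intersect. □

For example, $\beta=(1-\eta)^{-1}$ works for every symmetric norm, and $\beta=(1-\eta)^{-p}$ works for $\sum_x|f_x|^p$.

## 4 The Gap between Count-min and Fast-AGMS

Random signs make the odd cumulants of a counter vanish. The first moment can be restored with one extra counter holding $N$, so we give Fast-AGMS that counter throughout. We show that the loss of the third moment costs it a quadratic factor, and that nothing costs more.

### 4.1 Our Estimation Algorithms

**Simulating uniform sketches from Fast-AGMS.** Use the algorithm of Section 3.2 with
$$K=\lceil C_1m^2L^3/\zeta^6\rceil,\qquad J=2,$$
and with $w$ and $\lambda$ defined from $K$ as before. Steps 1 and 2 already use only Fast-AGMS rows.

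In Step 3, take a Fast-AGMS row and let $\hat F_2=\frac w{|R|}\sum_{b\in R}C_b^2$. Next, subtract the estimates of the elements of $H$ from this row. This gives the row of the vector $e$ that equals $f-\hat f$ on $H$ and $f$ elsewhere. Estimate $\langle\mathbf 1_H,e\rangle$ as in Fact 2, and let $\hat F_1$ be $N-\sum_{x\in H}\hat f_x$ minus this estimate. Step 4 is unchanged.

**Estimating the third moment from Count-min.** Take one row of width $3w'$, let $\omega=e^{2\pi i/3}$, and return the real part of
$$T=\sum_{b=0}^{w'-1}\big(C_{3b}+\omega C_{3b+1}+\omega^2C_{3b+2}\big)^3.$$
This is Ganguly's roots-of-unity method [9], applied to Count-min counters at query time.

### 4.2 Analyses of Our Algorithms

**Theorem 3.** *Theorems 1 and 2 remain true if Count-min is replaced by $N$ together with a Fast-AGMS sketch of width $O(m^2\eta^{-8}\log^8n)$ and depth $O(\log n)$.*

*Proof.* Lemmas 3 and 4 are unchanged. Condition on Steps 1 and 2, with $\theta>0$.

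We have $\|e\|_2^2\le100K\theta^2$ and $|H|\le50K$. By Fact 2, $\hat F_1$ has mean $F_1(u)$ and variance $O(K^2\theta^2/w)$. Given $R$,
$$\sum_{b\in R}C_b^2=\sum_{x\notin H}f_x^2\,\mathbf 1[x\text{ is hashed into }R]+(\text{signed products of colliding pairs}).$$
The two parts are uncorrelated. Their variances are at most $F_4(u)|H|/w$ and $2F_2(u)^2/w$. So $\hat F_2$ has mean $F_2(u)$ and variance $O(K^2\theta^4/w)$.

By Chebyshev's inequality, the bounds of Lemma 5 hold for $j=1,2$ with probability $0.995$. Lemmas 6 and 7 therefore apply. The terms $j=1,2$ of $S$ are $O(c^2)$, as in (3). By (4), the remaining terms sum to
$$O\Big(\frac{K^2\kappa^3}m\Big)=O\Big(\frac{m^2L^3}{\zeta^6K}\Big)=O(1/C_1).$$
So again $S\le10^{-6}$. □

**Lemma 8.** *If $f\ge0$ has at most $s$ non-zero entries and $w'\ge400\sqrt s$, then $\operatorname{Re}T$ is within a factor 2 of $F_3(f)$ with probability $0.9$.*

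*Proof.* Each element $x$ gets a uniformly random group $b$ and an independent uniform cube root of unity $\omega_x$. Thus $T-F_3$ is a sum of terms $3f_x^2f_y\omega_x^2\omega_y$ and $6f_xf_yf_z\omega_x\omega_y\omega_z$ over distinct elements that share a group. These terms are orthogonal. Hence
$$\mathbb E|T-F_3|^2\le\frac{9F_4F_2}{w'}+\frac{6F_2^3}{w'^2}\le\Big(\frac{9s^{1/3}}{w'}+\frac{6s}{w'^2}\Big)F_3^2,$$
using $F_4\le F_3^{4/3}$ and $F_2\le s^{1/3}F_3^{2/3}$. Apply Chebyshev's inequality. □

**Theorem 4.** *For all $\alpha\ge1$ and $\gamma>0$ there is a $c'>0$ such that the following holds for all large $s$ and all $n\ge4s$. Suppose an estimator is given a Fast-AGMS sketch of width $w$ and depth $d$, its hash functions, and $N$. Suppose it approximates $F_3(f)$ within a factor $\alpha$ with probability $0.6$, for every real $f\ge0$ with at most $s$ non-zero entries. Then*
$$wd\ge\min\big\{s^{1-\gamma},\ c'(ns)^{1/3}/\ln s\big\}.$$

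*Proof.* Write $m=wd$ and suppose that $m$ is below both bounds. Constants in this proof may depend on $\alpha$ and $\gamma$.

*Two measures.* Let $k=\lceil3/\gamma\rceil+3$ and $\mathcal J=\{1,\dots,k-1\}\setminus\{3\}$. For $U>1$ and each $I\subseteq\mathcal J$, place mass $U^{-\sum_{j\in I}j}$ at the point $U^{|I|}$. Let $\nu_1$ collect the sets of even size, and $\nu_0$ those of odd size.

The $p$-th moments of the two measures differ by $\prod_{j\in\mathcal J}(1-U^{p-j})$, which is zero for $p\in\mathcal J$. The set $I$ contributes $U^{\sum_{j\in I}(3-j)}$ to a third moment, and this exponent is maximized only by $I=\{1,2\}$. So the ratio of the third moments tends to infinity with $U$.

Fix a large $U$, and rescale masses and locations by common factors. We may then assume that both measures have mass at most $1/4$, that $\nu_0$ has third moment 1, and that $\nu_1$ has third moment at least $2000\alpha^2$.

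*Two streams.* Let $B=4\sqrt{\ln s}$. Give each element $x\le s/2$ an independent $\mathcal N(B,1)$ background frequency. In case $i\in\{0,1\}$, also draw for every $x\in[n]$ an independent Poisson process with intensity $(s/n)\nu_i$. Add $BV_x$ to $f_x$, where $V_x$ is the sum of the points of this process.

With probability $1-o(1)$, all background frequencies lie in $[0,2B]$ and there are at most $s/2$ Poisson points. The stream is then a legal input.

In case 1, $F_3$ is at least $B^3$ times the sum of the cubes of all points. So $F_3\ge1000\alpha^2B^3s$ with probability $1-o(1)$.

In case 0, the cumulants of $V_x$ are $s/n$ times the moments of $\nu_0$. Hölder's inequality gives $\mathbb EV_x^3\le(1+\frac34+\frac1{16})s/n\le2s/n$. By Markov's inequality, $F_3\le4B^3(4s+200s)=816B^3s$ with probability $0.99-o(1)$.

The estimator therefore distinguishes the two cases with advantage at least $0.19-o(1)$.

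*The sketch cannot distinguish them.* Let $A_x\in\mathbb R^{m+1}$ be the Fast-AGMS column of $x$, with an extra coordinate $w^{-1/2}$ that records $N$. Then $\mathbb EA_xA_x^T=I/w$ and $\|A_x\|_2^2\le2d$. By Fact 3, with probability $1-o(1)$ the background contributes a Gaussian with covariance $\succeq\tau^2I$, where $\tau^2=s/(5w)$.

Fix such an $A$. Let $P_t$ be the law of $Af$ when the Poisson processes use $(1-t)\nu_0+t\nu_1$. Differentiating a compound Poisson law in its intensity gives $dP_t/dt=P_t*\rho$, where
$$\rho=\frac sn\sum_x\int\big(\delta_{ByA_x}-\delta_0\big)\,d(\nu_1-\nu_0)(y).$$
The $j$-th moments of $\nu_0$ and $\nu_1$ agree for $j\in\mathcal J$, and otherwise differ by at most $C^j$ for a constant $C$. By Lemma 2,
$$\|P_1-P_0\|_1^2\le\sum_{j=3\text{ or }j\ge k}\frac{(CB)^{2j}}{j!\,\tau^{2j}}\cdot\frac{s^2}{n^2}\sum_{x,x'}\langle A_x,A_{x'}\rangle^j.\tag{5}$$
Each term is non-negative for every $A$, so we may bound its expectation over all $A$.

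For $x\ne x'$ we have $\langle A_x,A_{x'}\rangle=Y+1/w$, where $Y$ is symmetric, $|Y|\le d$ and $\mathbb EY^2=d/w$. The signs make $\mathbb EY^3=0$, so $\mathbb E(Y+1/w)^3\le4d/w^2$. The term $j=3$ thus has expectation
$$O(B^6)\Big(\frac{m^3}{ns}+\frac ms\Big)=O(c'^3)+o(1).$$
For $j\ge k$, we use only $|\langle A_x,A_{x'}\rangle|\le2d$. The $j$-th term is at most $s^2(10C^2B^2m/s)^j$. Since $m\le s^{1-\gamma}$ and $k\gamma>3$, these terms sum to $o(1)$.

For small $c'$, the right side of (5) therefore has expectation at most $0.01$. The advantage is then at most $0.05+o(1)$, a contradiction. □

### 4.3 Summary of Comparisons

**Count-min and other uniform sketches.** On symmetric queries, Count-min matches any $m$-uniform sketch with $m\,\mathrm{poly}(\eta^{-1}\log n)$ counters, up to a relative change of $\eta$ in the frequencies.

**Count-min and Fast-AGMS.** Fast-AGMS with the stream size needs at most $m^2\,\mathrm{poly}(\eta^{-1}\log n)$ counters for the same guarantee. The exponent 2 is optimal. To see this, take $n=s^2$. By Lemmas 1 and 8, a Count-min row that is $m$-uniform with $m=O(\sqrt s)$ approximates $F_3$ on non-negative streams with at most $s$ distinct elements. Suppose Theorem 3 held with $m^{2-\gamma}\,\mathrm{polylog}\,n$ counters for $\eta=1/2$. Then Fast-AGMS would approximate $F_3$ within a constant factor using $s^{1-\gamma/2}\,\mathrm{polylog}\,s$ counters, contrary to Theorem 4.

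## 5 Related Work

**Estimation from Count-min.** Our starting point is the work of Deng and Rafiei [8]. Thorup and Zhang [15] had also estimated the second moment from unsigned counters. Ting [16] used the empirical distribution of the counters to build likelihood estimators for multiplicity queries. Minton and Price [14], and Larsen, Pagh and Tětek [12], sharpened the analysis of Fast-AGMS. The latter paper also notes that Count-min simulates Fast-AGMS of half the width. That observation concerns one competing sketch, while Theorem 1 covers every uniform matrix. Theorem 4 shows that no comparable simulation exists in the reverse direction. Treating the frequent elements separately goes back at least to skimmed sketches [10]. The upper bound in Lemma 8 is essentially Ganguly's [9].

**Universal sketches.** Sketches that subsample the domain at many rates, following Indyk and Woodruff [11], are known to be nearly optimal for large classes of frequency sums [4] and for all symmetric norms [3]. Those results compare against arbitrary streaming algorithms, for particular families of queries. Ours covers every symmetric query and uses an unmodified Count-min sketch, but compares only against uniform sketches. Subsampled sketches are in general $m$-uniform only for $m$ much larger than their size, and they can be smaller than the sketches studied here. For $F_3$ they use about $n^{1/3}$ counters [11, 2]. Wang [21] estimates many frequency sums from exponentials of subsampled counters. Step 3 rests on the same product formula for such exponentials.

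**Moment matching.** The principle that frequent elements and low-order moments determine what can be learned comes from P. Valiant's canonical tester for symmetric properties of distributions [20]. Fitting a plausible histogram by linear programming follows G. Valiant and P. Valiant [19]. Those works concern independent samples. Here the observer sees linear combinations of all frequencies and knows the matrix. Lower bounds from measures with matching moments go back at least to Lepski, Nemirovski and Spokoiny [13]. Gaussian second moment bounds like Lemma 2 were used for linear sketches by Andoni, Nguyen, Polyanskiy and Wu [2].

## 6 Conclusions and Future Work

The mean and variance used by CMM are the first two entries of a summary that captures what uniform sketches can learn about symmetric queries. Count-min supplies this summary with polylogarithmic overhead, up to small relative changes in the frequencies. Fast-AGMS needs quadratically more counters in the worst case.

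Several questions remain. We have not optimized the powers of $\log n$ and $1/\eta$, and we do not know whether the dependence on $n$ can be removed. Our proofs assume fully random hash functions, and they require the competing sketch to be correct on real-valued frequencies. Finally, join sizes are symmetric functions of several streams. Joint cumulants are the natural statistics for them, but Lemma 7 does not cover an element that is frequent in one stream and infrequent in another.

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 58(1), 1999.

[2] A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu. Tight lower bound for linear sketches of moments. In *ICALP*, 2013.

[3] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang. Streaming symmetric norms via measure concentration. In *STOC*, 2017.

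[4] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In *PODS*, 2016.

[5] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312(1), 2004.

[6] G. Cormode and M. Garofalakis. Sketching streams through the net: Distributed approximate query tracking. In *VLDB*, 2005.

[7] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.

[8] F. Deng and D. Rafiei. New estimation algorithms for streaming data: Count-min can do more. Manuscript, University of Alberta.

[9] S. Ganguly. Estimating frequency moments of data streams using random linear combinations. In *APPROX-RANDOM*, 2004.

[10] S. Ganguly, M. Garofalakis, and R. Rastogi. Processing data-stream join aggregates using skimmed sketches. In *EDBT*, 2004.

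[11] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[12] K. G. Larsen, R. Pagh, and J. Tětek. CountSketches, feature hashing and the median of three. In *ICML*, 2021.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[14] G. T. Minton and E. Price. Improved concentration bounds for Count-Sketch. In *SODA*, 2014.

[15] M. Thorup and Y. Zhang. Tabulation based 4-universal hashing with applications to second moment estimation. In *SODA*, 2004.

[16] D. Ting. Count-Min: Optimal estimation and tight error bounds using empirical error distributions. In *KDD*, 2018.

[17] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3, 2011.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

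[19] G. Valiant and P. Valiant. Estimating the unseen: Improved estimators for entropy and other properties. *JACM*, 64(6), 2017.

[20] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40(6), 2011.

[21] D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.
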